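\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\xmin}{x_{\min}}
\newcommand{\xmax}{x_{\max}}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{define}{Definition}[section]
\title{A Short Convergence Proof for Multiple Choice Hard Thresholding Pursuit (MCHTP)}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider multiple choice hard thresholding pursuit (MCHTP), an algorithm of Mukhopadhyay and Mishra that recovers a sparse vector and its sparsity order together. We give a short, self-contained proof of their convergence theorem. The key observation is that, under their hypotheses, a gradient step from any least-squares fit ranks every true index above every false one. Hence any candidate with enough entries is already exact, and a single coordinate certifies the residual test. This yields the theorem with its original constants, and replaces geometric decay after the first phase by exact recovery. We also find the exact law of the time needed to identify the sparsity order, and show that almost sure recovery requires only a restricted isometry constant below $1/\sqrt3$ and a small enough threshold.
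\end{abstract}

\section{Introduction}
In compressed sensing one seeks a vector $x\in\mathbb R^N$ with only $K$ nonzero entries from measurements $y=\Phi x$. Hard thresholding pursuit (HTP)~\cite{F} approaches the problem
\[
\min_{\|z\|_0\le K}\norm{y-\Phi z}^2
\]
by repeatedly taking a gradient step, keeping the $K$ largest coordinates, and solving least squares on them. It therefore needs $K$ as an input, whereas often only an upper bound $\bar K$ is available.

Graded HTP~\cite{BFH} avoids this input by enlarging the support at every iteration. Mukhopadhyay and Mishra~\cite{MM} introduced MCHTP, which instead compares its current sparsity with a random alternative. Their main result~\cite[Thm.~IV.1]{MM} is a pair of decay inequalities that imply almost sure convergence. Most of their proof goes into a lower bound on the gap between two residuals. That bound involves a projected Gram matrix, comparisons between several index sets, and an error recursion unrolled over the whole history of the algorithm. We know of no other proof of the theorem.

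Our route is to separate the true indices from the false ones. This device is classical for one-step thresholding~\cite{FR}, and Bouchot, Foucart and Hitczenko~\cite{BFH} use it along the iterations of graded HTP for nearly flat vectors. We also use, and reprove, Foucart's one-step estimate~\cite{F}, which was adapted to varying sparsities in~\cite{MM}. The contributions of this note are the following:
\begin{enumerate}
\item We show that the hypotheses of~\cite{MM} force the separation at \emph{every} least-squares fit. The residual gap can then be read off one coordinate, with no reference to earlier iterations.
\item We deduce the full theorem of~\cite{MM} in a stronger form: the error is zero as soon as the estimated sparsity is at least $K$.
\item As a supplement, not needed for that theorem, we prove almost sure recovery under a bound on the restricted isometry constant that depends neither on $K$ nor on the magnitudes of the entries of $x$.
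\end{enumerate}

\section{Notation}
The vector $x$ has support $\Lambda$ of size $K$, where $1\le K\le\bar K\le N$ and $\bar K\ge2$. Its smallest and largest nonzero magnitudes are $\xmin$ and $\xmax$, and $R=\xmax/\xmin$. For an index set $S$ with complement $\overline S$, the vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. The set $L_k(v)$ indexes the $k$ largest entries of $v$ in magnitude. Ties are broken by a fixed rule, so these sets are nested. We write
\[
\sigma_k=\norm{x_{\overline{L_k(x)}}},
\]
which is zero for $k\ge K$.

The restricted isometry constant $\delta_s$ is the largest spectral norm of $I-\Phi_U^\top\Phi_U$ over column sets $U$ with $|U|\le s$. Throughout, $\delta:=\delta_{2\bar K+K}<1$ and
\[
\rho=\frac{\sqrt2\,\delta}{\sqrt{1-\delta^2}},\quad
\gamma=\frac{\sqrt2}{\sqrt{1-\delta^2}},\quad
\eta=\frac{\delta\norm{x}}{\sqrt{1-\delta^2}}.
\]

For $|S|\le\bar K$, the \emph{fit} on $S$ is the minimizer of $\norm{y-\Phi z}$ over vectors $z$ supported in $S$. It is unique because $\delta<1$. In particular, the fit on any $S\supseteq\Lambda$ is $x$. The \emph{proxy} of $z$ is
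\[
u(z)=z+\Phi^\top(y-\Phi z).
\]

\section{The MCHTP Algorithm}
\begin{algorithm}[t]
\caption{MCHTP~\cite{MM} with unit step size}
\label{alg}
\begin{algorithmic}[1]
\Require $y$, $\Phi$, $\bar K$, $\epsilon>0$; start from $x^0=0$, $K_0=0$
\For{$t=1,2,\dots$}
\State $K_{t,0}=K_{t-1}$
\State Draw $K_{t,1}$ uniformly from $\{1,\dots,\bar K\}\setminus\{K_{t-1}\}$
\For{$i=0,1$}
\State $x^t_i=$ the fit on $L_{K_{t,i}}(u(x^{t-1}))$
\State $E_{t,i}=\norm{y-\Phi x^t_i}^2$
\EndFor
\If{$\Delta E_t:=|E_{t,1}-E_{t,0}|>\epsilon$}
\State Select the $i$ with the larger $K_{t,i}$
\Else
\State Select the $i$ with the smaller $K_{t,i}$
\EndIf
\State $K_t=K_{t,i}$, $x^t=x^t_i$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} recalls MCHTP. Each iteration builds two candidates from the same proxy, and keeps the sparser one unless the other improves the squared residual by more than $\epsilon$. All candidates and iterates are fits, including $x^0$, which is the fit on the empty set.

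Let $z$ and $z'$ be the candidates with the smaller and the larger sparsity. Their index sets are nested, so $y-\Phi z'$ is orthogonal to $\Phi(z'-z)$. By Pythagoras, the residual of $z'$ is at most that of $z$, and
\begin{equation}\label{eq:gap}
\Delta E_t=\norm{\Phi(z'-z)}^2\ge(1-\delta)\norm{z'-z}^2.
\end{equation}
The selection rule above therefore agrees with the rule of~\cite{MM}, which is phrased in terms of the $E_{t,i}$. Equal residuals are resolved in favor of the smaller sparsity, as prescribed in~\cite[Sec.~III]{MM}.

\section{Convergence Analysis of MCHTP}
As in the analysis of~\cite{MM}, the measurements are noiseless and the step size is one. We first show that the proxy of any fit is within $\eta$ of $x$ in each coordinate. The hypotheses of~\cite{MM} make $\eta$ smaller than $\xmin/2$, so every proxy ranks $\Lambda$ first. This determines the outcome of each residual test, and the theorem follows.

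\begin{prop}\label{prop:fit}
Let $z$ be the fit on $S$. Then
\begin{equation}\label{eq:fit}
\norm{z-x}\le\frac{\norm{x_{\overline S}}}{\sqrt{1-\delta^2}},
\qquad
\|u(z)-x\|_\infty\le\eta.
\end{equation}
If $S=L_k(u(v))$ for some fit $v$, then also
\begin{equation}\label{eq:step}
\norm{z-x}\le\rho\norm{v-x}+\frac{\sigma_k}{\sqrt{1-\delta^2}}.
\end{equation}
\end{prop}
\begin{proof}
The bounds~\eqref{eq:fit} come from the normal equations, and~\eqref{eq:step} from the exchange argument of~\cite{F}. See Appendix~\ref{app:fit}.
\end{proof}

The hypotheses of~\cite{MM} are
\begin{align}
\delta&<\frac1{1+(3+5R)\sqrt{2K}},\label{eq:C1}\\
0<\epsilon&<\frac{1-\delta}{(1+\delta)^2}\,(a\xmin-b\xmax)^2,\label{eq:C2}
\end{align}
where $a=(1-\delta)/\sqrt K-3\sqrt2\,\delta$ and $b=5\sqrt2\,\delta$. They are stated in~\cite[Prop.~IV.2]{MM} and enter~\cite[Thm.~IV.1]{MM} through its proof. Section~\ref{sec:ex} shows that they cannot simply be omitted.

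\begin{prop}\label{prop:test}
Assume~\eqref{eq:C1} and~\eqref{eq:C2}. At every iteration $t$:
\begin{enumerate}
\item[(a)] if $K_{t,i}\ge K$, then $x^t_i=x$;
\item[(b)] $\Delta E_t>\epsilon$ if and only if $\min_iK_{t,i}<K$.
\end{enumerate}
\end{prop}
\begin{proof}
The hypotheses are used only through their consequences
\begin{equation}\label{eq:weak}
\eta<\xmin/2,\qquad 0<\epsilon<(1-\delta)(\xmin-\eta)^2.
\end{equation}
The first puts $\Lambda$ at the top of the ranking. The second lets one true coordinate in~\eqref{eq:gap} exceed the threshold. Appendix~\ref{app:test} gives the details.
\end{proof}

\noindent\textbf{Discussion}: Every result below that assumes~\eqref{eq:C1} and~\eqref{eq:C2} thus holds under the weaker assumption~\eqref{eq:weak}. Its range of thresholds is at least $K$ times as long as that of~\eqref{eq:C2}, by Appendix~\ref{app:test}. Its first condition reads
\[
\delta<\big(1+4\norm{x}^2/\xmin^2\big)^{-1/2}.
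\]
For a flat signal this is $\delta<1/\sqrt{1+4K}$, whereas~\eqref{eq:C1} asks for $\delta<1/(1+8\sqrt{2K})$.

\begin{define}
Phase I consists of the iterations before $T_1=\min\{t\ge1:K_t\ge K\}$.
\end{define}

\begin{lem}\label{lem:T1}
Assume~\eqref{eq:C1} and~\eqref{eq:C2}. The sequence $K_t$ is nondecreasing up to time $T_1$. From $T_1$ on it is nonincreasing and at least $K$. If $K=1$, then $T_1=1$. Otherwise,
\begin{equation}\label{eq:T1}
\mathbb P(T_1>t)=\frac{K-1}{\bar K}\left(\frac{K-2}{\bar K-1}\right)^{t-1},\quad t\ge1,
\end{equation}
with $0^0=1$. In particular, $T_1$ is almost surely finite.
\end{lem}
\begin{proof}
By Proposition~\ref{prop:test}(b),
\begin{equation}\label{eq:rule}
K_t=\begin{cases}
\min\{K_{t-1},K_{t,1}\}&\text{if both are at least }K,\\
\max\{K_{t-1},K_{t,1}\}&\text{otherwise.}
\end{cases}
\end{equation}
This gives the first two claims and shows that $T_1$ is the time of the first draw that is at least $K$. At $t=1$, exactly $K-1$ of the $\bar K$ possible draws are below $K$. For $1<t\le T_1$ the excluded value $K_{t-1}$ lies in $\{1,\dots,K-1\}$, so $K-2$ of the $\bar K-1$ possible draws are below $K$. This gives~\eqref{eq:T1}.
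\end{proof}

We can now prove the theorem of Mukhopadhyay and Mishra. Following them, we put $\Gamma_t=L_{K_t}(x)$.

\begin{thm}\label{thm:main}
For any $\delta<1$ and $\epsilon>0$,
\begin{equation}\label{eq:main1}
\norm{x^t-x}\le\rho\norm{x^{t-1}-x}+\gamma\norm{x_{\overline{\Gamma_t}}},\quad t\ge1.
\end{equation}
Under~\eqref{eq:C1} and~\eqref{eq:C2}, we have $x^t=x$ for all $t\ge T_1$. In particular,
\begin{equation}\label{eq:main2}
\norm{x^t-x}\le\rho\norm{x^{t-1}-x},\quad t\ge T_1,
\end{equation}
and $x^t\to x$ with probability one.
\end{thm}
\begin{proof}
Inequality~\eqref{eq:step} with $v=x^{t-1}$ and $k=K_t$ gives~\eqref{eq:main1}, even with $\gamma/\sqrt2$ in place of $\gamma$. For $t\ge T_1$, Lemma~\ref{lem:T1} gives $K_t\ge K$, so $x^t=x$ by Proposition~\ref{prop:test}(a). By the same lemma, $T_1$ is almost surely finite.
\end{proof}

The analysis in~\cite{MM} allows for a second phase in which $K_t$ fluctuates before it descends to $K$. By Lemma~\ref{lem:T1}, no fluctuation occurs. The waiting time for the correct sparsity can in fact be found exactly.

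\begin{lem}
Assume~\eqref{eq:C1} and~\eqref{eq:C2}, and let $W=\min\{t:K_t=K\}$. Then $(x^t,K_t)=(x,K)$ for all $t\ge W$, and
\[
\mathbb P(W>t)=\frac{\bar K-1}{\bar K}\left(\frac{\bar K-2}{\bar K-1}\right)^{t-1},\quad t\ge1.
\]
Consequently, $\mathbb E[W]=\bar K-1+1/\bar K$.
\end{lem}
\begin{proof}
By~\eqref{eq:rule}, the value $K$ is selected when it is first drawn and is kept forever. Since $W\ge T_1$, Theorem~\ref{thm:main} gives $x^t=x$ for $t\ge W$. The value $K$ is drawn with probability $1/\bar K$ at $t=1$, and with conditional probability $1/(\bar K-1)$ at each later iteration until it appears. Summing $\mathbb P(W>t)$ over $t\ge0$ gives the mean.
\end{proof}

If only eventual recovery is wanted, then~\eqref{eq:C1} can be replaced by $\rho<1$, that is, by $\delta<1/\sqrt3$. This is the constant obtained in~\cite{F} for $\delta_{3K}$ when $K$ is known.

\begin{prop}\label{prop:const}
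Assume only that $\rho<1$ and
\[
0<\epsilon<(1-\delta)(1-\rho)^2\xmin^2.
\]
Then, almost surely, $(x^t,K_t)=(x,K)$ for all large $t$.
\end{prop}
\begin{proof}
A long enough run of iterations with $\max_iK_{t,i}\ge K$ pushes the error below $\xmin$, whichever candidates are selected, and a fit that close to $x$ equals $x$. See Appendix~\ref{app:const}.
\end{proof}

\section{A Numerical Example}\label{sec:ex}
The following example can be checked by hand. Take $\Phi=I$, $x=(2,1,0,\dots,0)^\top$, $\bar K=2$ and $\epsilon=1$. Then $\delta=\rho=\eta=0$, and every proxy equals $x$. With probability $1/2$ the first draw is $2$. In that case $\Delta E_1=5$, so $T_1=1$ and $x^1=x$. The second draw must be $1$, and $\Delta E_2=1$ does not exceed $\epsilon$. Hence $x^2=(2,0,\dots,0)^\top$, which violates~\eqref{eq:main2}.

So~\eqref{eq:main2} does need a hypothesis on $\epsilon$. At $\delta=0$, condition~\eqref{eq:weak} reads $0<\epsilon<\xmin^2$, and the example shows that this upper bound is sharp.

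\section{Conclusion}
Under the hypotheses of Mukhopadhyay and Mishra, every proxy formed by MCHTP ranks the true support first. This reduces the sparsity dynamics to the rule~\eqref{eq:rule} and proves their convergence theorem, with exact recovery from time $T_1$ on. Eventual recovery of both the vector and its sparsity order persists for all $\delta<1/\sqrt3$ when the threshold is small enough.

\appendices
\section{Proof of Proposition~\ref{prop:fit}}\label{app:fit}
For any fit $v$ we have $u(v)-x=(I-\Phi^\top\Phi)(v-x)$. If $|U\setminus\Lambda|\le\bar K$, then $U\cup\Lambda\cup\operatorname{supp}v$ has at most $2\bar K+K$ elements, so the definition of $\delta$ gives
\begin{equation}\label{eq:rip}
\norm{(u(v)-x)_U}\le\delta\norm{v-x}.
\end{equation}
The normal equations for the fit $z$ on $S$ say that
\begin{equation}\label{eq:normal}
z=u(z)_S.
\end{equation}
Splitting $z-x$ over $S$ and $\overline S$, we obtain
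\[
\norm{z-x}^2\le\delta^2\norm{z-x}^2+\norm{x_{\overline S}}^2,
\]
which is the first bound in~\eqref{eq:fit}. It implies $\delta\norm{z-x}\le\eta$. The second bound follows from~\eqref{eq:rip} with $v=z$ and $U$ a singleton.

Now let $S=L_k(u(v))$, $w=u(v)-x$ and $\Gamma=L_k(x)\cap\Lambda$. Since $|\Gamma|\le|S|$, the choice of $S$ gives $\norm{u(v)_{\Gamma\setminus S}}\le\norm{u(v)_{S\setminus\Gamma}}$. Thus $\norm{x_{\Gamma\setminus S}}\le\norm{x_{S\setminus\Gamma}}+d$, where, by~\eqref{eq:rip},
\begin{align*}
d&:=\norm{w_{\Gamma\setminus S}}+\norm{w_{S\setminus\Gamma}}\\
&\le\sqrt2\,\norm{w_{S\cup\Gamma}}\le\sqrt2\,\delta\norm{v-x}.
\end{align*}
The triangle inequality in $\mathbb R^2$ then yields
\[
\norm{x_{\overline S}}
\le\sqrt{\norm{x_{\overline{S\cup\Gamma}}}^2+\big(\norm{x_{S\setminus\Gamma}}+d\big)^2}
\le\sigma_k+d.
\]
Substituting this into~\eqref{eq:fit} proves~\eqref{eq:step}.\hfill$\square$

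\section{Proof of Proposition~\ref{prop:test}}\label{app:test}
We first check~\eqref{eq:weak}. Condition~\eqref{eq:C1} says exactly that $a\xmin-b\xmax>0$. It also gives $\delta<1/2$, so
\[
2\eta\le4\delta\norm{x}\le4\delta\sqrt K\,\xmax\le\sqrt K\,b\xmax.
\]
Since $\sqrt K\,a\le1$, it follows that
\[
0<\sqrt K\,(a\xmin-b\xmax)\le\xmin-2\eta.
\]
Hence $\eta<\xmin/2$, and~\eqref{eq:C2} gives $\epsilon<(1-\delta)(\xmin-\eta)^2/K$.

(a) By~\eqref{eq:fit}, the entries of $u(x^{t-1})$ have magnitude at least $\xmin-\eta>\eta$ on $\Lambda$, and at most $\eta$ elsewhere. So the $K$ highest-ranked indices are those of $\Lambda$. If $K_{t,i}\ge K$, then $x^t_i$ is the fit on a set containing $\Lambda$, and it equals $x$.

(b) Let $k=\min_iK_{t,i}$. If $k\ge K$, then $\Delta E_t=0$ by (a). If $k<K$, the index $j$ of rank $k+1$ belongs to $\Lambda$. The two sparsities are distinct, so $j$ lies in the index set of the larger candidate $z'$ but not in that of the smaller candidate $z$. Thus $z_j=0$, while~\eqref{eq:normal} and~\eqref{eq:fit}, applied to the fit $z'$, give
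\[
|z'_j|=|u(z')_j|\ge\xmin-\eta.
\]
By~\eqref{eq:gap}, $\Delta E_t\ge(1-\delta)(\xmin-\eta)^2>\epsilon$.\hfill$\square$

\section{Proof of Proposition~\ref{prop:const}}\label{app:const}
Put $e_t=\norm{x^t-x}$ and $\beta=\sqrt{\epsilon/(1-\delta)}$, so that $\beta<(1-\rho)\xmin$. Call iteration $t$ \emph{good} if $\max_iK_{t,i}\ge K$. At a good iteration the larger candidate is within $\rho e_{t-1}$ of $x$, by~\eqref{eq:step}. By~\eqref{eq:gap}, the smaller candidate is selected only if it is within $\beta$ of the larger. In either case,
\begin{equation}\label{eq:good}
e_t\le\rho e_{t-1}+\beta.
\end{equation}
By~\eqref{eq:fit}, we always have $e_t\le B:=\norm{x}/\sqrt{1-\delta^2}$. Fix $n\ge1$ with $\rho^nB+\beta/(1-\rho)<\xmin$. Any $n$ consecutive good iterations then end with $e_t<\xmin$. As is standard in support recovery (see, e.g., \cite{YLZ}), this forces $\Lambda\subseteq\operatorname{supp}x^t$. Hence $K_t\ge K$ and, since $x^t$ is a fit, $x^t=x$.

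Given the past, an iteration is good with probability at least $1/\bar K$, because either $K_{t-1}\ge K$ or the value $K$ can be drawn. Each successive block of $n$ iterations is therefore entirely good with conditional probability at least $\bar K^{-n}$. Almost surely, some block is.

Once $x^t=x$ and $K_t\ge K$, the next iteration is good, and~\eqref{eq:good} gives $e_{t+1}\le\beta<\xmin$. So both properties persist, and every later draw below $K$ is rejected. For a later draw that is at least $K$, both candidates equal $x$ by~\eqref{eq:step}, and the smaller sparsity is selected. While $K_t>K$, the value $K$ is drawn with probability $1/(\bar K-1)$ at each iteration. Thus $K_t$ almost surely reaches $K$ and stays there.\hfill$\square$
\end{document}
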